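# Periodic sampling of stable Mercer kernels: the critical exponent is two thirds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) is called stable when all of its elements are impulse responses of BIBO stable systems. In system identification, discrete-time kernels are often obtained by evaluating a continuous-time kernel on a periodic grid. The samples of a single stable impulse response are absolutely summable on almost every grid, but this does not settle what happens to a whole space. For bounded Mercer kernels, we determine which of the conditions $\int_0^\infty K(t,t)^p\,dt<\infty$ guarantee that stability survives. If the condition holds with $p=2/3$, then for almost every period and offset the sampled kernel is stable if and only if $K$ is. No larger exponent works: we construct a stable, real-analytic kernel that satisfies the condition for all $p>2/3$ and becomes unstable for every period and every offset. The critical exponent rises to $1$ if the kernel is absolutely integrable, or if the sampling instants carry independent jitter with a bounded density. It falls to $1/2$ if the offset is fixed at zero and no smoothness is assumed.

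## 1. Introduction

Each positive semidefinite kernel determines a reproducing kernel Hilbert space (RKHS) [1], and regularization in these spaces is a standard tool of function estimation [2]. It entered linear system identification with the stable spline kernel [3]. There the hypothesis space is chosen so that every candidate impulse response is BIBO stable; see [4] for a survey.

A kernel $K$ on $\mathbb R_+=[0,\infty)$ is called *stable* if its RKHS $\mathcal H$ is contained in $\mathcal L_1$. This happens exactly when the kernel operator is bounded from $\mathcal L_\infty$ to $\mathcal L_1$ [5,6]:

$$
\mathcal H\subset\mathcal L_1\iff \|K\|_{\infty,1}<\infty. \tag{1}
$$

The same test holds in discrete time. Absolute integrability, that is $\|K\|_1:=\iint|K|<\infty$, is a simpler sufficient condition. Bisiacco and Pillonetto showed that it is not necessary, first in discrete time [7] and then for Mercer (continuous) kernels [8]. Other conditions involve only the diagonal, through

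$$
I_p(K):=\int_0^\infty K(t,t)^p\,dt
$$

or the corresponding series. A stable discrete-time kernel has finite trace, which is the case $p=1$ [9]. The case $p=1/2$ describes the Gaussian priors with stable realizations [10]. Recent additions to this theory include [11,12].

The proof in [8] passes from discrete to continuous time: it turns a matrix into a Mercer kernel with nearly the same norms. In applications one usually travels the other way. Given a period $\Delta>0$ and an offset $\tau\ge0$, one forms

$$
K_{\Delta,\tau}(k,l)=K(t_k,t_l),\qquad t_k=\tau+k\Delta,\qquad k,l=0,1,2,\dots
$$

This is how the discrete-time stable spline kernels arise. The RKHS of $K_{\Delta,\tau}$ consists of the sequences $(g(t_k))_k$ with $g\in\mathcal H$ [1].

For one function $g\in\mathcal L_1$, Tonelli's theorem gives $\sum_k|g(t_k)|<\infty$ on *almost every grid*, meaning for Lebesgue almost every $(\Delta,\tau)$. However, the exceptional grids depend on $g$, and $\mathcal H$ is uncountable. The difficulty disappears if $I_{1/2}(K)<\infty$, because one integrable function then dominates the unit ball of $\mathcal H$. Sampling of such kernels is discussed in [10, Appendix A.5], the closest earlier work known to us. This leaves the following question: *when does a stable Mercer kernel remain stable after periodic sampling?*

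For a bounded kernel, the condition $I_p(K)<\infty$ becomes weaker as $p$ grows. We answer the question exactly on this scale. Below, $\mathbb E_b$ denotes expectation when $\Delta$ is uniform on $(0,b]$ and, given $\Delta$, $\tau$ is uniform on $[0,\Delta)$.

**Theorem 1.** *Let $K$ be a bounded Mercer kernel with $I_{2/3}(K)<\infty$. If $K$ is unstable, then $K_{\Delta,\tau}$ is unstable on almost every grid. If $K$ is stable, then $K_{\Delta,\tau}$ is stable on almost every grid, and for every $b>0$*

$$
\Big(\mathbb E_b\big[\Delta\,\|K_{\Delta,\tau}\|_{\infty,1}^{1/2}\big]\Big)^2\le \pi\,\|K\|_{\infty,1}+2\sqrt b\;I_{2/3}(K)^{3/2}. \tag{2}
$$

*In the stable case one also has $\mathbb E_b\big|\Delta\|K_{\Delta,\tau}\|_{\infty,1}^{1/2}-\|K\|_{\infty,1}^{1/2}\big|\to0$ as $b\to0$.*

Immediately beyond the exponent $2/3$, stability can be lost on all grids at once. This happens even among the amplitude modulated stationary kernels, whose form was introduced in [13].

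**Theorem 2.** *There is a bounded, real-analytic Mercer kernel $K(s,t)=a(s)a(t)r(s-t)$, with $a$ positive and decreasing, such that:*

1. *$K$ is stable;*
2. *$(\partial_s^m\partial_t^mK)(t,t)=O(t^{-\beta})$ for all $m\ge0$ and all $\beta<3/2$, so that $I_p(K)<\infty$ for all $p>2/3$;*
3. *$K_{\Delta,\tau}$ is unstable for every $\Delta>0$ and every $\tau\ge0$.*

For smooth kernels with slightly faster decay, the offset no longer has to be generic. In particular, the next result covers the usual grid $t_k=k\Delta$. By Theorem 2, its number $3/2$ cannot be lowered.

**Theorem 3.** *Let $K$ be a stable $C^\infty$ Mercer kernel. Suppose that, for some $\beta>3/2$, one has $(\partial_s^m\partial_t^mK)(t,t)=O(t^{-\beta})$ for all $m\ge0$. Then, for almost every $\Delta$, the kernel $K_{\Delta,\tau}$ is stable for every $\tau\ge0$.*

The last theorem shows how the exponent changes with the class of kernels and with the sampling scheme.

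**Theorem 4.** *Let $K$ be a bounded Mercer kernel.*

*(a) If $\|K\|_1<\infty$ and $I_1(K)<\infty$, then $K_{\Delta,\tau}$ is absolutely summable, hence stable, on almost every grid.*

*(b) Fix $\Delta>0$ and let $\delta_0,\delta_1,\dots$ be independent, with a common bounded density supported in $[0,\Delta]$. If $K$ is stable and $I_1(K)<\infty$, then the kernel sampled at the instants $k\Delta+\delta_k$ is almost surely stable. For the uniform density on $[0,\Delta]$, both conditions are also necessary.*

*(c) If $I_{1/2}(K)<\infty$, then $K_{\Delta,0}$ is stable for almost every $\Delta$.*

*In each part, stability of the sampled kernel can fail if the exponent is increased, even for absolutely integrable $K$.*

Table 1 collects these results. With generic periodic sampling, the gap found in [8] between absolute integrability and stability changes the critical exponent. Theorems 2 and 4(a) also contain the result of [8], since the kernel of Theorem 2 has finite trace and therefore cannot be absolutely integrable.

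| Bounded Mercer kernels | $\tau=0$, almost every $\Delta$ | Almost every $(\Delta,\tau)$ | Jitter, almost surely |
|---|:-:|:-:|:-:|
| Absolutely integrable | $1/2$ | $1$ | $1$ |
| Stable | $1/2$ | $\mathbf{2/3}$ | $1$ |

*Table 1. The largest $p$ for which $I_p(K)<\infty$ guarantees a stable sampled kernel.*

Theorems 1 and 3 are proved in Section 2, Theorem 2 in Section 3, and Theorem 4 in Section 4.

## 2. The sampling theorem

We begin with some notation. Write $K_t=K(\cdot,t)$ and let $\mathcal B$ be the closed unit ball of $\mathcal H$. Since $K$ is continuous, $\mathcal H$ is separable and $t\mapsto K_t$ is continuous. The Fourier transform is $\hat f(\nu)=\int f(t)e^{-2\pi i\nu t}dt$, with $f$ extended by zero to negative times. The Lebesgue measure of a set $A$ is $|A|$.

By the reproducing property, the norms in the stability test can be written as

$$
\|K\|_{\infty,1}=\sup_{g\in\mathcal B}\|g\|_1^2=\sup_u\iint u(s)K(s,t)u(t)\,ds\,dt, \tag{3}
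$$

$$
\|K_{\Delta,\tau}\|_{\infty,1}=\sup_{g\in\mathcal B}\Big(\sum_k|g(t_k)|\Big)^2=\sup_u\sum_{k,l}u_kK(t_k,t_l)u_l. \tag{4}
$$

Here $u$ ranges over real functions or sequences with bounded support and $|u|\le1$, and the value $+\infty$ is allowed. Formula (4) holds for any sequence of sampling instants. Suprema over $\mathcal B$ may be restricted to a countable dense subset, so they are measurable functions of the grid. Averaging the last expression in (4) over independent random signs $u_k$ recovers the trace condition of [9]:

$$
\sum_kK(t_k,t_k)\le\|K_{\Delta,\tau}\|_{\infty,1}. \tag{5}
$$

Adding $\Delta$ to $\tau$ only removes one sample. To prove stability or instability on almost every grid, it is therefore enough to prove it almost surely for the law defining $\mathbb E_b$, for each $b$.

### 2.1 Sums over a random grid

For every Borel function $f\ge0$, integration in $\tau$ gives

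$$
\mathbb E_b\Big[\Delta\sum_kf(t_k)\Big]=\int_0^\infty f(t)\,dt. \tag{6}
$$

We also need the variance. Its computation by Parseval's identity is a classical device for randomly shifted lattices [14].

**Lemma 5.** *Let $f$ be a square integrable Borel function on $\mathbb R_+$ with bounded support and values in a real separable Hilbert space. Set $D[f]=\Delta\sum_kf(t_k)-\int_0^\infty f$. Then*

$$
\mathbb E_b\|D[f]\|^2\le b\int_0^\infty\|f(t)\|^2dt .
$$

*Proof.* By expanding in an orthonormal basis, we may assume that $f$ is real-valued. The $\Delta$-periodic function $\tau\mapsto\Delta\sum_{k\in\mathbb Z}f(\tau+k\Delta)$ has Fourier coefficients $\hat f(m/\Delta)$, $m\in\mathbb Z$. Parseval's identity and the substitution $\nu=m/\Delta$ give

$$
\mathbb E_b\,D[f]^2=\frac2b\sum_{m\ge1}\int_0^b|\hat f(m/\Delta)|^2d\Delta
=\frac2b\int_0^\infty|\hat f(\nu)|^2\sum_{1\le m\le b\nu}\frac m{\nu^2}\,d\nu .
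$$

The inner sum is at most $b^2$, and $2\int_0^\infty|\hat f|^2=\int f^2$. ∎

### 2.2 A weight adapted to the kernel

Applied to $|g|$, Lemma 5 controls one impulse response at a time. To control all of $\mathcal B$, we replace $|g|$ by a quadratic expression in $g$, and then apply the lemma to an operator-valued function.

We use Maurey's factorization theorem ([15]; see also [16, Section 7.1]). Suppose that a linear map $T$ from a Banach space into $\mathcal L_1$ satisfies

$$
\int\Big(\sum_j|Tx_j|^2\Big)^{1/2}\le C\Big(\sum_j\|x_j\|^2\Big)^{1/2}
$$

for all finite families $(x_j)$. The theorem provides a probability density $w_0$ such that $\int|Tx|^2/w_0\le C^2\|x\|^2$ for all $x$. Here and below, $0/0=0$.

Let $K\neq0$ be stable, with $J:=I_{2/3}(K)<\infty$, and put $\kappa=\frac\pi2\|K\|_{\infty,1}$. If $g_j\in\mathcal H$ and the $\xi_j$ are independent standard Gaussian variables, then (3) gives

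$$
\int\Big(\sum_jg_j^2\Big)^{1/2}=\sqrt{\frac\pi2}\;\mathbb E\Big\|\sum_j\xi_jg_j\Big\|_1\le\sqrt\kappa\,\Big(\sum_j\|g_j\|_{\mathcal H}^2\Big)^{1/2}.
$$

So the theorem applies to the inclusion $\mathcal H\subset\mathcal L_1$ with $C^2=\kappa$. This is the little Grothendieck theorem. Take a finite-valued Borel version of $w_0$ and set

$$
w(t)=w_0(t)+\frac{K(t,t)^{2/3}}J .
$$

Then

$$
\int_0^\infty w=2,\qquad \int_0^\infty\frac{g^2}w\le\kappa\quad\text{for all }g\in\mathcal B. \tag{7}
$$

At a point where $w$ vanishes, so do $K(t,t)$ and all $g\in\mathcal H$.

Define the operators $F(t)=K_t\otimes K_t/w(t)$ on $\mathcal H$, each of rank at most one. We regard $F$ as a function with values in the Hilbert space of Hilbert–Schmidt operators. It satisfies

$$
\langle F(t)g,g\rangle_{\mathcal H}=\frac{g(t)^2}{w(t)},\qquad
\|F(t)\|_{\rm HS}^2=\frac{K(t,t)^2}{w(t)^2}\le J^2K(t,t)^{2/3}. \tag{8}
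$$

This is where the exponent $2/3$ enters: it makes $w$ and $\|F\|_{\rm HS}^2$ integrable at the same time.

The Hilbert–Schmidt norm dominates the operator norm. Hence, for every bounded Borel set $B\subset\mathbb R_+$ and every $g\in\mathcal B$,

$$
\Delta\sum_{t_k\in B}\frac{g(t_k)^2}{w(t_k)}\le\int_B\frac{g^2}w+\|D[F1_B]\|_{\rm HS}. \tag{9}
$$

The last term does not depend on $g$.

### 2.3 Norms before and after sampling

*Proof of Theorem 1.* The case $K=0$ is trivial. Let $K\ne0$ be stable. By the Cauchy–Schwarz inequality, (7) and (9),

$$
\sup_{g\in\mathcal B}\;\Delta\sum_{t_k\in B}|g(t_k)|\le\Big(\Delta\sum_{t_k\in B}w(t_k)\Big)^{1/2}\big(\kappa+\|D[F1_B]\|_{\rm HS}\big)^{1/2}.
$$

Lemma 5 and (8) give $\mathbb E_b\|D[F1_B]\|_{\rm HS}\le\sqrt{bJ^3}$. Using (6) and Cauchy–Schwarz once more, we obtain

$$
\mathbb E_b\sup_{g\in\mathcal B}\;\Delta\sum_{t_k\in B}|g(t_k)|\le\Big(\int_Bw\Big)^{1/2}\big(\kappa+\sqrt{bJ^3}\big)^{1/2}. \tag{10}
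$$

By monotone convergence, (10) also holds for unbounded $B$. The choice $B=\mathbb R_+$ gives (2), and hence stability on almost every grid.

For the limit $b\to0$, take $B=(T,\infty)$. As $T\to\infty$, the right side of (10) tends to zero uniformly in $b\le1$. So does

$$
\sup_{g\in\mathcal B}\int_T^\infty|g|\le\Big(\kappa\int_T^\infty w\Big)^{1/2}.
$$

On $[0,T]$ the family $\mathcal B$ is uniformly bounded and equicontinuous. Thus $\Delta\sum_{t_k\le T}|g(t_k)|\to\int_0^T|g|$ as $\Delta\to0$, uniformly in $g\in\mathcal B$ and $\tau\in[0,\Delta)$. Letting first $b\to0$ and then $T\to\infty$ proves the stated convergence.

Finally, let $K$ be unstable and choose $g\in\mathcal H\setminus\mathcal L_1$. This function is bounded because $K$ is. Put $\mu_T=\int_0^T|g|$. Lemma 5, applied to $|g|1_{[0,T]}$, and Chebyshev's inequality give

$$
\Pr\Big(\Delta\sum_k|g(t_k)|<\frac{\mu_T}2\Big)\le\frac{4b\|g\|_\infty}{\mu_T}.
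$$

Since $\mu_T\to\infty$, the series diverges almost surely. ∎

A change of time scale removes the assumption on the diagonal. It reduces the continuous-time test to a discrete-time one for every bounded Mercer kernel.

**Corollary 6.** *Let $K$ be a bounded Mercer kernel and let $\psi(x)=(1+x)^\theta-1$, with $0<\theta<1/4$. On almost every grid, $K$ is stable if and only if the discrete-time kernel $\psi'(t_k)\psi'(t_l)K(\psi(t_k),\psi(t_l))$ is stable.*

*Proof.* Let $\tilde K(x,y)=\psi'(x)\psi'(y)K(\psi(x),\psi(y))$. A change of variables in (3) gives $\|\tilde K\|_{\infty,1}=\|K\|_{\infty,1}$. Moreover $\tilde K(x,x)=O((1+x)^{2\theta-2})$, so $\tilde K$ is bounded and $I_{2/3}(\tilde K)<\infty$. Apply Theorem 1 to $\tilde K$. ∎

### 2.4 Smooth kernels and arbitrary offsets

*Proof of Theorem 3.* Assume $K\neq0$. The hypotheses imply $I_{2/3}(K)<\infty$, so $w$ and $F$ are defined. Every $g\in\mathcal B$ is smooth on $(0,\infty)$, with $|g^{(m)}(t)|^2\le(\partial_s^m\partial_t^mK)(t,t)$ [17, Corollary 4.36].

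For $\ell\ge0$ let

$$
B_\ell=[2^\ell,2^{\ell+2}],\qquad B'_\ell=\{t\in B_\ell:w(t)\le2^{-\ell/2}\},\qquad B''_\ell=B_\ell\setminus B'_\ell .
$$

For $g\in\mathcal B$, use $|g|\le w+g^2/w$ on $B'_\ell$ and $|g(t)|\le K(t,t)^{1/2}$ on $B''_\ell$. By (9),

$$
\Delta\sum_{t_k\in B_\ell}|g(t_k)|\le\int_{B_\ell}\Big(w+\frac{g^2}w\Big)+e_\ell(\Delta,\tau), \tag{11}
$$

where

$$
e_\ell=|D[w1_{B'_\ell}]|+\|D[F1_{B'_\ell}]\|_{\rm HS}+\Delta\sum_{t_k\in B''_\ell}K(t_k,t_k)^{1/2}.
$$

From (7) and (8),

$$
\int_{B'_\ell}w^2\le2\cdot2^{-\ell/2},\qquad
\int_{B_\ell}\|F\|^2_{\rm HS}=O\big(2^{\ell(1-2\beta/3)}\big),\qquad
|B''_\ell|\le2\cdot2^{\ell/2}.
$$

Lemma 5 and (6) therefore give $\mathbb E_be_\ell=O(2^{-\eta\ell})$, with $\eta=\min\{1/4,\ \beta/3-1/2\}>0$.

Set $d_\ell=2^{-\eta\ell/2}$ and $\bar e_\ell(\Delta)=\Delta^{-1}\int_0^\Delta e_\ell(\Delta,\tau)\,d\tau$. The series $\sum_\ell\bar e_\ell(\Delta)/d_\ell$ has finite expectation for every $b$, so it converges for almost every $\Delta$. Fix such a $\Delta$, any $\tau\ge0$, any $g\in\mathcal B$, and an integer $m>2/\eta$.

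Taylor's formula, together with the equivalence of norms on polynomials of degree less than $m$, gives a constant $C_m$ such that

$$
|g(t)|\le C_m\Big(\frac1d\int_0^d|g(t+x)|\,dx+d^m\max_{[t,t+d]}|g^{(m)}|\Big)\qquad(t,d>0).
$$

Take $\ell$ so large that $d_\ell\le\Delta$, and sum this inequality with $d=d_\ell$ over the points $t_k\in[2^\ell,2^{\ell+1})$. The shifted points $t_k+x$ lie in $B_\ell$ and on the grid with offset $\tau+x$ modulo $\Delta$. Hence (11) yields

$$
\sum_{2^\ell\le t_k<2^{\ell+1}}|g(t_k)|\le\frac{C_m}\Delta\int_{B_\ell}\Big(w+\frac{g^2}w\Big)+C_m\frac{\bar e_\ell(\Delta)}{d_\ell}+O(2^\ell d_\ell^m).
$$

The three terms are summable in $\ell$, respectively by (7), by the choice of $\Delta$, and by the choice of $m$. Thus $\sum_k|g(t_k)|<\infty$ for all $g\in\mathcal H$. ∎

## 3. The counterexample

Sampling at rate $\Omega=1/\Delta$ superimposes frequencies that differ by multiples of $\Omega$. We build a spectral density on very thin sets which, whatever the rate, contain many bands that land on the same place.

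### 3.1 Thin frequency sets that fold at every rate

The next lemma draws on the sum-difference problem studied by Katz and Tao [18]. The underlying phenomenon is that sum-difference exponents approach $2$ when the output slope has high arithmetic complexity relative to the other slopes; see Tao [19]. We give a direct digit construction of the version needed here.

**Lemma 7.** *For every integer $n\ge2$ there is a number $R_n$ with the following property. There are arbitrarily large $L$ and finite unions of intervals $A\subset[0,R_n]$ such that*

$$
|A|\le L^{-1/2+1/n}
$$

*and, for each $\Omega\in[1/n,n]$, the set $A$ contains $n$ disjoint translates $W+m_1\Omega,\dots,W+m_n\Omega$ of an interval $W$ of length $1/L$, with $m_1,\dots,m_n$ integers.*

*Proof.* Put

$$
q=(n+1)^n,\qquad M=\prod_{j=1}^n(q-j),\qquad m_j=\frac M{q-j},\qquad L=\frac{q^{2d}}M,
$$

where $d$ is an integer large enough that $L\ge n$. For a positive integer $v$ let

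$$
\mathcal E_v=\Big\{\sum_{l=0}^dx_lq^{2l}:\ x_l\in\{0,1,\dots,v-1\}\Big\}.
$$

Define

$$
\Lambda=\Big\{\Big\lfloor\frac x{q-j}\Big\rfloor:\ x\in\mathcal E_{(n+1)q},\ 1\le j\le n\Big\},\qquad
A=\bigcup_{\lambda\in\Lambda}\Big[\frac\lambda L,\frac{\lambda+2}L\Big].
$$

Since $(n+1)q=q^{1+1/n}$, we have $L|A|\le2n\,q^{(1+1/n)(d+1)}$. On the other hand, $L^{1/2+1/n}$ equals $q^{(1+2/n)d}$ times a positive constant that depends only on $n$. The bound on $|A|$ thus holds for all large $d$.

The elements of $\Lambda$ are at most $2(n+1)q^{2d+1}=2(n+1)qML$. So we can take $R_n=2(n+1)qM+2$, which does not depend on $d$.

Now let $\Omega\in[1/n,n]$ and $z=\lfloor q^{2d}\Omega\rfloor$, so that $0\le z<q^{2d+2}$. Separate the digits of $z$ in base $q$ into even and odd positions. This gives $z=X+qY$ with $X,Y\in\mathcal E_q$. For $1\le j\le n$,

$$
z=(q-j)Y+(X+jY),\qquad X+jY\in\mathcal E_{(n+1)q}.
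$$

Since $Lm_j\Omega=q^{2d}\Omega/(q-j)$, it follows that

$$
\lfloor Lm_j\Omega\rfloor-Y=\Big\lfloor\frac z{q-j}\Big\rfloor-Y=\Big\lfloor\frac{X+jY}{q-j}\Big\rfloor\in\Lambda .
$$

Hence $W=[-Y/L,\,(1-Y)/L)$ satisfies $W+m_j\Omega\subset A$ for all $j$. These translates are disjoint because the $m_j$ are distinct integers and $\Omega\ge1/L$. ∎

### 3.2 The continuous-time kernel

For $h=2,3,\dots$ let $n_h=h^3$ and $\epsilon_h=1/n_h$. We shall take $L_h$ and $A_h$ from Lemma 7 with $n=n_h$, and set

$$
\rho_h=L_h^{1/2-2\epsilon_h},\qquad c_h=h^{-1}L_h^{-3/4+\epsilon_h}.
$$

Whatever the choice of $L_h$,

$$
\rho_hc_h^2L_h=h^{-2},\qquad \rho_h|A_h|\le L_h^{-\epsilon_h}. \tag{12}
$$

Choose the $L_h$ one after the other, so large that $L_h\ge2^h$ and

$$
c_h\sqrt{L_h}\le\tfrac12c_{h-1}\sqrt{L_{h-1}}\qquad(h\ge3), \tag{13}
$$

$$
L_h^{-\epsilon_h}\Big[\Big(\sum_{2\le l<h}c_lL_l\Big)^2+\exp(R_{n_h}^2)\Big]\le h^{-2}. \tag{14}
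$$

This is possible because $0<\epsilon_h\le1/8$ and the bracket in (14) does not involve $L_h$. Define

$$
a(t)=\sum_{h\ge2}c_he^{-t/L_h},\qquad S=\sum_{h\ge2}\rho_h1_{A_h},\qquad r(t)=\int_0^\infty S(\nu)\cos(2\pi\nu t)\,d\nu,
$$

and let $K(s,t)=a(s)a(t)r(s-t)$.

**Regularity and decay.** By (12) and (14), $\int_0^\infty S(\nu)e^{\nu^2}d\nu\le\sum_hh^{-2}$. Thus $r$ is positive semidefinite and entire, and each of its derivatives is bounded on $\mathbb R$.

For $0\le\gamma<3/4$ the series $\sum_hc_hL_h^\gamma$ converges, since $L_h\ge2^h$ and $\epsilon_h\to0$. The case $\gamma=0$ shows that $a$ is entire and bounded on $\mathbb R_+$. The inequality $x^\gamma e^{-x}\le1$ gives $a(t)=O(t^{-\gamma})$. Also $|a^{(m)}|\le a$ on $\mathbb R_+$, because $L_h\ge1$. So $K$ is a bounded real-analytic Mercer kernel, and Leibniz's rule gives item 2 of Theorem 2.

**Stability.** Let $u$ be real, with bounded support and $|u|\le1$. Then

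$$
\iint u(s)K(s,t)u(t)\,ds\,dt=\sum_{h\ge2}\rho_h\int_{A_h}|\widehat{au}(\nu)|^2d\nu .
$$

For each $h$ write $a=a_-+a_+$, where $a_-$ collects the terms of index less than $h$. By direct integration and (13),

$$
\|a_-\|_1=\sum_{2\le l<h}c_lL_l,\qquad \|a_+\|_2\le\sum_{l\ge h}c_l\sqrt{L_l/2}\le c_h\sqrt{2L_h}.
$$

Bound $\widehat{a_-u}$ pointwise by $\|a_-\|_1$, and treat $\widehat{a_+u}$ by Plancherel's theorem. With (12) and (14), this gives

$$
\rho_h\int_{A_h}|\widehat{au}|^2\le2\rho_h|A_h|\,\|a_-\|_1^2+2\rho_h\|a_+\|_2^2\le\frac2{h^2}+\frac4{h^2}.
$$

By (3), $\|K\|_{\infty,1}\le6\sum_{h\ge2}h^{-2}<\infty$. This is item 1.

### 3.3 The sampled kernels

Fix any $\Delta>0$ and $\tau\ge0$, and put $\Omega=1/\Delta$. Let $h$ be so large that $\Omega\in[1/n_h,n_h]$ and $L_h\ge42\tau$. Let $W=[\nu_0,\nu_0+1/L_h)$ be the interval provided by Lemma 7, and define

$$
Z(\nu)=\sum_{t_k\le L_h/6}a(t_k)\,e^{2\pi i\nu_0t_k}\,e^{-2\pi i\nu t_k}.
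$$

The sum has at least $(L_h/6-\tau)/\Delta\ge L_h/(7\Delta)$ terms, and in each of them $a(t_k)\ge c_he^{-1/6}$. For $\nu\in W$ the angles $2\pi(\nu-\nu_0)t_k$ lie in $[0,\pi/3]$. Taking real parts,

$$
|Z(\nu)|\ge\frac12\,c_he^{-1/6}\frac{L_h}{7\Delta}\ge\frac{c_hL_h}{17\Delta}\qquad(\nu\in W).
$$

The function $|Z|$ has period $\Omega$. The same bound therefore holds on $n_h$ disjoint translates of $W$ contained in $A_h$. By (12),

$$
\int_0^\infty S|Z|^2\ge\rho_h\,\frac{n_h}{L_h}\Big(\frac{c_hL_h}{17\Delta}\Big)^2=\frac h{289\,\Delta^2}. \tag{15}
$$

On the other hand, for any real finitely supported sequence with $|u_k|\le1$, formula (4) gives

$$
\int_0^\infty S(\nu)\Big|\sum_ku_ka(t_k)e^{-2\pi i\nu t_k}\Big|^2d\nu=\sum_{k,l}u_kK(t_k,t_l)u_l\le\|K_{\Delta,\tau}\|_{\infty,1}.
$$

Apply this to the sequences $\cos(2\pi\nu_0t_k)$ and $\sin(2\pi\nu_0t_k)$, restricted to $t_k\le L_h/6$. We get $\int_0^\infty S|Z|^2\le4\|K_{\Delta,\tau}\|_{\infty,1}$. Since (15) holds for all large $h$,

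$$
\|K_{\Delta,\tau}\|_{\infty,1}=+\infty .
$$

This is item 3, and Theorem 2 is proved. ∎

## 4. The other critical exponents

This section proves Theorem 4.

### 4.1 Absolutely integrable kernels

Separate the diagonal entries from the others and integrate in $\tau$. This gives

$$
\mathbb E_b\Big[\Delta^2\sum_{k,l}|K(t_k,t_l)|\Big]=\frac b2I_1(K)+\frac2b\int_0^\infty\sum_{m\ge1}\int_0^b|K(t,t+m\Delta)|\,\Delta\,d\Delta\,dt .
$$

Substitute $x=m\Delta$ and use $\sum_{m\ge x/b}x/m^2\le2b$. The right side is then at most $\frac b2I_1(K)+2\|K\|_1$, which proves (a).

### 4.2 Sampling with jitter

Randomizing the sampling instants to reduce aliasing is an old idea [20]. In this subsection $t_k=k\Delta+\delta_k$, and $C$ is a bound on the density of $\delta_k$. Then $\mathbb E\sum_kf(t_k)\le C\int f$ for all Borel $f\ge0$.

Let $\sigma_k$ be independent random signs, independent of the jitter. The symmetrization inequality and the contraction principle [21, Lemma 6.3 and Theorem 4.12] give

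$$
\begin{aligned}
\mathbb E\sup_{g\in\mathcal B}\Big|\sum_{k\le N}\big(|g(t_k)|-\mathbb E|g(t_k)|\big)\Big|
&\le2\,\mathbb E\sup_{g\in\mathcal B}\Big|\sum_{k\le N}\sigma_k|g(t_k)|\Big|\\
&\le4\,\mathbb E\sup_{g\in\mathcal B}\Big|\sum_{k\le N}\sigma_kg(t_k)\Big|.
\end{aligned}
$$

The last supremum equals $\|\sum_{k\le N}\sigma_kK_{t_k}\|_{\mathcal H}$. Its second moment is $\mathbb E\sum_{k\le N}K(t_k,t_k)\le CI_1(K)$. Letting $N\to\infty$,

$$
\mathbb E\sup_{g\in\mathcal B}\sum_k|g(t_k)|\le C\|K\|_{\infty,1}^{1/2}+4\sqrt{CI_1(K)} .
$$

This proves sufficiency in (b).

For uniform jitter, let $f\ge0$ be bounded with $\int f=\infty$. The variables $f(t_k)$ are independent, nonnegative and uniformly bounded, and their means have infinite sum. Hence $\sum_kf(t_k)=\infty$ almost surely. Necessity follows by taking $f=|g|$ with $g\in\mathcal H\setminus\mathcal L_1$, or by taking $f(t)=K(t,t)$ and using (5).

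To see that the exponent $1$ in (a) and (b) cannot be increased, consider the bounded Mercer kernel

$$
K(s,t)=\frac{\exp(-|e^s-e^t|)}{\sqrt{(1+s)(1+t)}} .
$$

Since $e^t-e^s\ge e^s(t-s)$ for $t\ge s$, we have $\|K\|_1\le2$. Its diagonal is $1/(1+t)$, so $I_p(K)<\infty$ for all $p>1$. On every periodic or jittered grid the sampled kernel has infinite trace, and is unstable by (5).

### 4.3 Grids through the origin

Let $f(t)=K(t,t)^{1/2}$, which dominates $|g|$ for every $g\in\mathcal B$. For $0<\Delta_1<\Delta_2$,

$$
\int_{\Delta_1}^{\Delta_2}\sum_{k\ge1}f(k\Delta)\,d\Delta=\int_0^\infty f(x)\sum_{x/\Delta_2\le k\le x/\Delta_1}\frac1k\,dx\le\frac{\Delta_2}{\Delta_1}I_{1/2}(K).
$$

This proves (c).

It remains to show that $1/2$ cannot be increased. For $h\ge1$ choose a continuous function $\phi_h$ with $0\le\phi_h(t)\le1/t$. Let it equal $1/t$ on $[4^h,2\cdot4^h]$ and vanish outside $(3\cdot4^{h-1},3\cdot4^h)$. Choose a positive integer $q_h$ with $\int_0^1\cos^{2q_h}(\pi x)\,dx\le2^{-h}$.

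By Dirichlet's simultaneous approximation theorem, a positive integer $N_h$ can be chosen so that the numbers $N_h\log k$, $1\le k\le5^h$, are all as close to integers as we wish. We choose it so that $\chi_h(x)=\cos^{2q_h}(\pi N_hx)$ satisfies

$$
\chi_h(\log k-\log l)\ge\tfrac12\qquad(1\le k,l\le5^h).
$$

Define

$$
K(s,t)=\sum_{h\ge1}\phi_h(s)\phi_h(t)\,\chi_h(\log s-\log t),
$$

with $K(s,t)=0$ if $st=0$. The sum is locally finite and each $\chi_h$ is positive semidefinite. Thus $K$ is a bounded Mercer kernel with nonnegative values. Since $K(t,t)\le t^{-2}$, we have $I_p(K)<\infty$ for all $p>1/2$.

In logarithmic variables, the $h$-th term is supported in a square of side $\log4<2$. The function $\chi_h$ has period $1$ and mean at most $2^{-h}$. Therefore $\|K\|_1\le4\sum_h2^{-h}<\infty$.

Now fix any $\Delta>0$. For all large $h$, every index $k$ with $\phi_h(k\Delta)\ne0$ lies between $1$ and $5^h$, and $\sum_k\phi_h(k\Delta)\ge1/(3\Delta)$. Each such $h$ contributes at least $1/(18\Delta^2)$ to $\sum_{k,l}K(k\Delta,l\Delta)$, so this sum is infinite. Taking $u_k=1$ on longer and longer initial segments in (4) shows that $K_{\Delta,0}$ is unstable. This completes the proof of Theorem 4. ∎

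## 5. Conclusions

As Table 1 shows, a stable continuous-time RKHS need not have stable samples. For bounded Mercer kernels, integrability of $K(t,t)^{2/3}$ makes the continuous- and discrete-time stability tests agree on almost every periodic grid. With any larger exponent, aliasing can make them disagree on every grid, however fine. For stable kernels of finite trace, absolute integrability rules out this failure on almost every grid, and independent jitter with a bounded density rules it out almost surely, however small the jitter is.

The answer is complete on the scale of the integrals $I_p$. On the finer scale of pointwise decay, the borderline case $K(t,t)=O(t^{-3/2})$ is not decided by these results.
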